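# Star-Shaped Continuous-Time Hopfield Nets with Large Weights Can Count and Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time symmetric Hopfield counter of Šíma and Orponen is densely wired: each of its stages has private connections to all lower stages. We ask how much of this wiring is needed. For saturated-linear units with self-couplings and weights of unrestricted size, we show that one shared wire is enough. Every tree with at least $4n+8$ leaves, a star in particular, can be given positive edge weights and an initial state so that a leaf oscillates $2^n$ times with constant amplitude and period, although the energy function is strictly convex. If convexity is dropped, $4n+O(S^2)$ leaves suffice to iterate any Boolean circuit of size $S$ for $2^n$ steps. Stars with polynomially many units therefore recognize all languages in PSPACE/poly. The weights we use have exponentially many digits.

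## 1 Introduction

A Liapunov function restricts where a dynamical system can end up, but it says little about what the system does on the way. A standard setting for studying this gap is the continuous-time Hopfield model [2,6], in which symmetric couplings provide such a function. Adapting a discrete construction [5], Šíma and Orponen [11] built a symmetric net of $6n+1$ saturated-linear units that runs through the states of a binary counter before it settles. They also used the counter as a clock for general computation [12].

The wiring of that counter appears essential to its operation. When a bit fires, an inhibitory unit resets every lower-order unit through a separate connection, and a further unit cancels the inhibition through a second set of connections. The resulting graph has $\Theta(n^2)$ edges. We ask what remains possible at the opposite extreme, where the graph is a *star*. All units then communicate through one central unit, so that each of them receives the same single number and none can send a private message. More generally, which graphs can carry a counter?

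There are good reasons to expect little from a star. For a quadratic energy of $m$ binary variables coupled along a tree, every sequence of strictly improving single-unit flips has length at most $m(m+1)/2$, whatever the weights [8, Theorem 6.1]. With continuous variables, a quadratic energy on a tree can be minimized over the cube in strongly polynomial time [3].

Nevertheless, we shall prove that every tree with at least $4n+8$ leaves carries a saturated-linear Hopfield net that oscillates $2^n$ times from a suitable initial state. All edge weights of this net are positive, and its negative self-couplings make the energy strictly convex. Exponentially many oscillations thus require neither cycles, nor inhibitory edges, nor multiple equilibria. By adding bistable leaves we further show that every tree with enough leaves can iterate an arbitrary Boolean circuit for exponentially many steps. The shape of the tree plays no role in either result.

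The price is paid in the weights, which are at least doubly exponential in $n$. Unlike the bounds of [11], ours are therefore exponential in the number of units but not in the description length. For the negative definite nets of the first result we show that this is unavoidable.

The plan of letting a symmetric clock drive a simulated circuit is taken from [10,12], and the removal of negations by double-rail coding is classical [4]. Hoppensteadt and Izhikevich [7] proposed replacing the wiring of an oscillator network by a common medium with an external drive. Here the drive must be generated by the symmetric net itself, on the same wire that carries the data.

Section 2 fixes the model. Section 3 states the two theorems and describes the nets, together with an informal account of their operation. The constructions are verified in Section 4. Section 5 works out one stage of the clock, and Section 6 discusses limitations and open problems.

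## 2 Preliminaries

A *Hopfield net* with $m$ units is a system

$$\dot y_p=-y_p+\sigma(\xi_p),\qquad \xi_p=v(0,p)+\sum_{q=1}^m v(q,p)\,y_q,\qquad p=1,\dots,m, \tag{1}$$

where $\sigma(\xi)=\min(1,\max(0,\xi))$, the real matrix $V=(v(p,q))_{p,q\ge1}$ is symmetric, and $y(0)\in[0,1]^m$. We call $y_p$ the *state* and $\xi_p$ the *excitation* of unit $p$. The unit is *saturated* at 0 when $\xi_p\le0$, and at 1 when $\xi_p\ge1$.

The *coupling graph* has an edge between distinct units $p,q$ whenever $v(p,q)\ne0$. The net is *excitatory* if all these edges have positive weight. The self-couplings $v(p,p)$ are not regarded as edges and may have either sign.

The energy of the net is

$$E(y)=\tfrac12\,y^\top(I-V)\,y-\sum_p v(0,p)\,y_p .$$

We call the net *contracting* if $V$ is negative definite. Then $E$ is strictly convex, and there is a unique equilibrium $y^*$, with

$$\|y(t)-y^*\|_2\le\sqrt{m\operatorname{cond}(V)}\;e^{-t}. \tag{2}$$

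Here $\operatorname{cond}(V)$ is the spectral condition number. This standard estimate (cf. [1]) holds because, for $\Delta=y-y^*$,

$$\frac{d}{dt}\bigl(-\Delta^\top V\Delta\bigr)=2\Delta^\top V\Delta-2(\xi-\xi^*)^\top\bigl(\sigma(\xi)-\sigma(\xi^*)\bigr)\le2\Delta^\top V\Delta .$$

It is convenient to idealize the center of a star as an instantaneous adder. A *bus net* consists of units $i=1,\dots,\ell$ with $\dot y_i=-y_i+\sigma(\xi_i)$ and

$$\xi_i=u_iy_i+v_i+w_i\,(X+e_i),\qquad X=X_0+\sum_{j=1}^{\ell}w_jy_j , \tag{3}$$

where all $w_i>0$. We call $X$ the *bus signal* and the continuous functions $e_i(t)$ the *errors*. The weight matrix of the bus net is $\operatorname{diag}(u)+ww^\top$. By the Cauchy–Schwarz inequality it is negative definite if

$$u_i<0\ \text{ for all } i\qquad\text{and}\qquad\sum_i w_i^2/|u_i|<1 . \tag{4}$$

## 3 A Counter and a Computer on a Single Wire

Our results are the following. Neither theorem bounds the size of the weights.

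**Theorem 1** *Let $n\ge0$, and let $\mathcal T$ be a tree with at least $4n+8$ leaves. There are an excitatory contracting Hopfield net with coupling graph $\mathcal T$, an initial state, and a leaf $o$ such that, with $T=\ln125$,*

$$y_o(jT+\ln15)\ge\tfrac45,\qquad y_o(jT+\ln120)\le\tfrac15\qquad(0\le j<2^n).$$

*At these times $o$ is saturated at 1 and at 0, respectively.*

**Theorem 2** *There is an absolute constant $c_0$ with the following property. Let $\Phi:\{0,1\}^d\to\{0,1\}^d$ be computed by a circuit of $S\ge d\ge1$ gates (binary AND, binary OR, and NOT), let $n\ge0$, and let $\mathcal T$ be a tree with at least $4n+c_0S^2$ leaves. There are an excitatory Hopfield net with coupling graph $\mathcal T$, designated leaves $1,\dots,2d$, fixed initial states for all other units, and a period $T$ such that, for every $x\in\{0,1\}^d$, the trajectory with $y_i(0)=x_i$ and $y_{d+i}(0)=1-x_i$ satisfies*

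$$\bigl|\,y_i\bigl(jT-(i-1)\ln5\bigr)-\Phi^j(x)_i\,\bigr|\le\tfrac14\qquad(1\le i\le d,\ 1\le j\le2^n),$$

*and $y_1(t)\to\Phi^{2^n}(x)_1$ as $t\to\infty$.*

In particular, let $\Phi$ be the transition map of a polynomial-space machine with polynomial advice. Make the halting configurations fixed points, let the first bit record acceptance, and take $n=d$. Theorem 2 then shows that every language in PSPACE/poly is recognized by excitatory stars with polynomially many units, the answer being the limit state of one leaf.

If unused edges may have weight zero, both theorems apply to any graph containing a tree with enough leaves. For example, every connected graph with $m$ vertices and minimum degree at least three has a spanning tree with at least $m/4+2$ leaves [9]. Every such graph thus carries a net with $2^{\Omega(m)}$ oscillations.

**PROOF.** We describe two bus nets here. Section 4 verifies them and transfers them to $\mathcal T$. Both nets contain a *clock*, which is a group of units that writes $2^n$ periods of a prescribed signal on the bus.

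*The clock.* In the time variable $\theta=e^t$, a strongly self-inhibiting unit behaves, after rescaling, like a point that chases the bus signal with limited speed. Suppose that a large *bump* appears on the bus, positive at first and then negative. A unit that is faster upward than downward is left above zero, and a unit that is faster downward is left below zero. Both then travel back.

We choose four such units whose contributions to the bus cancel until the first one is back at zero. Their staggered arrivals then draw a second, much smaller bump, which we call an *echo*. A second group of four units is so much slower that it responds only to the sign of either bump. It cannot tell the echo from the original, and so it echoes both. Each further group doubles the number of bumps again.

Formally, a *waveform* is a nonzero continuous piecewise linear function $F$ with compact support in $(1,R)$, where $R=e^T$. Let $K$ be its number of kinks. The signal to be produced is

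$$f(t)=e^{-(t-jT)}F\bigl(e^{t-jT}\bigr)\qquad\text{for } jT\le t<(j+1)T,\quad 0\le j<2^n, \tag{5}$$

with $f(t)=0$ for $t\ge2^nT$. Every compactly supported continuous piecewise linear function equals

$$\sum c\,(r-\theta)_+ , \tag{6}$$

where $r$ runs over its kinks and $c$ is the jump of the slope at $r$.

Choose $0<h\le1/4$ so that $1+4h$ is smaller than every kink of $F$. The bump $B$ is the function with kinks $1,\,1+h,\,1+3h,\,1+4h$ and jumps $1,-2,2,-1$. It is positive on $(1,1+2h)$, negative on $(1+2h,1+4h)$, and zero elsewhere. For $0\le k\le n$ put

$$R_k=R^{2^{n-k}},\qquad \mathcal A_k=\{R_k^{\,j}:0\le j<2^k\},\qquad \Omega_k=\bigcup_{a\in\mathcal A_k}[a,(1+4h)a],$$

and let $\Omega_{-1}=\emptyset$ and $\Theta=R_0$. The intervals forming $\Omega_n$ are disjoint, and $\mathcal A_k=\mathcal A_{k-1}\cup R_k\mathcal A_{k-1}$ for $k\ge1$.

The clock has levels $0,\dots,n+1$. Each of its units $i$ is assigned a kink $r$ with jump $c$, a downward speed $\alpha$, an upward speed $\beta$, and an *ideal signal* $q_i$ on $[1,\Theta]$.

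Level 0 creates the first bump. It has one unit for each of the last three kinks of $B$, with $\alpha=\beta=1$ and $q_i(\theta)=\operatorname{sgn}(c)(r-\theta)_+$.

Level $k\ge1$ has one unit for each kink of $F_k$, where

$$F_k(\theta)=R_kB(\theta/R_k)\quad(1\le k\le n),\qquad F_{n+1}=F .$$

All these kinks lie in $(1+4h,R_{k-1})$. Put $\nu=1+(r-1-4h)/(2h)$, and let $(\alpha,\beta)=(1,\nu)$ if $c>0$ and $(\alpha,\beta)=(\nu,1)$ if $c<0$. For each $a\in\mathcal A_{k-1}$ the signal $q_i$ starts from $q_i(a)=0$. It rises with slope $\beta$ on $[a,(1+2h)a]$, falls with slope $-\alpha$ on $[(1+2h)a,(1+4h)a]$, and continues as

$$q_i(\theta)=\operatorname{sgn}(c)\,(ra-\theta)_+\qquad\text{on }[(1+4h)a,\,R_{k-1}a]. \tag{7}$$

The choice of $\nu$ makes $q_i$ continuous. Altogether the clock has $4n+K+3$ units.

Let $Z_k$ be the sum of $|c|\,q_i$ over the units of level $k$. Then $Z_0=B$. For $k\ge1$, formula (6) gives $Z_k(\theta)=aF_k(\theta/a)$ on the interval in (7). Consequently:

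- **(Z1)** For $k\le n$, the function $Z_k$ vanishes outside $\Omega_k$, and it equals $aB(\theta/a)$ on each interval $[a,(1+4h)a]$ of $\Omega_k\setminus\Omega_{k-1}$.
- **(Z2)** Outside $\Omega_n$ we have $Z_{n+1}(\theta)=\theta f(\ln\theta)$.

The scales of the levels are set by a small parameter $\varepsilon\in(0,1)$:

$$\varepsilon_k=\varepsilon^{3^{n+1-k}},\qquad A_k=\varepsilon/\varepsilon_k,\qquad \delta_k=A_k/\varepsilon_k . \tag{8}$$

The units of level $k$ will move on the scale $\delta_k$ and write on the bus on the scale $A_k$. Note that $A_0>\dots>A_{n+1}=1$, and that $\delta_k=\varepsilon_kA_{k-1}$ for $k\ge1$.

For a unit $i$ of level $k$ define

$$\rho_i=\delta_k(\alpha+\beta),\qquad \bar y_i=\frac{\alpha}{\alpha+\beta},\qquad \kappa_i=\varepsilon_k|c|,\qquad w_i=\kappa_i\rho_i,\qquad \zeta_i=\rho_i(y_i-\bar y_i).$$

Give it the excitation

$$\xi_i=\bar y_i+w_i\,(X+e_i-\zeta_i), \tag{9}$$

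and choose $y_i(0)\in[0,1]$ so that $\zeta_i(0)=\delta_kq_i(1)$. The contribution of the clock to the bus is

$$X_c=\sum_i w_i(y_i-\bar y_i)=\sum_i\kappa_i\zeta_i .$$

This has the form (3), with $u_i=-w_i\rho_i$ and $w_i^2/|u_i|=\kappa_i$.

*The oscillating leaf.* For Theorem 1 take $R=125$. Let $F$ have the four kinks $2,3,120,121$ and equal $180-10\theta$ on $[3,120]$. Add one unit $o$, with

$$X=X_c+y_o-\tfrac12,\qquad \xi_o=\tfrac32-2y_o+X+e_o . \tag{10}$$

This bus net has $4n+8$ units.

*The registers.* For Theorem 2 we add self-exciting units $1,\dots,N$, called *registers*, which hold bits $b_1,\dots,b_N$. Their excitations are

$$\xi_i=\tfrac12+G\bigl(y_i-3i+\tfrac52\bigr)+w(X+e_i),\qquad X=X_c+w\sum_{j=1}^Ny_j ,$$

where $G=w^2/\omega$ and $\omega=\tau^{3/2}$. The parameters $\tau\in(0,1)$ and $w>0$ will be chosen later. Equivalently, $\xi_i=\frac12+G\lambda_i$ with

$$\lambda_i=y_i+\omega\sum_{j=1}^Ny_j+g_i-3i+\tfrac52,\qquad g_i=\frac\omega w\,(X_c+e_i). \tag{11}$$

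Different registers are sensitive to disjoint ranges of the bus signal, so the clock can *address* one of them at a time. The others are meanwhile forced up or down regardless of their contents. Forcing does not destroy a bit, because an exponentially fading trace of it remains in the state. When the register is addressed again, the clock subtracts the known effect of the forcing and the self-excitation restores the bit, much as in the refresh cycle of a dynamic memory. The weak coupling $\omega$ also lets the register sense a bit that has just been restored elsewhere.

The registers execute instructions of the forms

$$b_i:=0,\qquad b_i:=b_i\vee b_j,\qquad b_i:=b_i\wedge b_j\qquad(j\ne i).$$

We may assume that the outputs of the circuit are gates, at the cost of at most $d$ further gates. Give each input and each gate two registers, one for its value and one for the complement. Registers $1,\dots,2d$ initially hold $x$ and its complement, and the others hold 0. We set $y_i(0)=b_i$. By De Morgan's laws, a program of $O(S)$ instructions on $N=O(S)$ registers evaluates the circuit and copies the outputs back to the input registers.

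One period of the clock runs this program once. The period is divided into *rounds*, one for each instruction, with an additional empty round at the beginning and at the end. A round consists of an idle phase of length $\ln(1/\tau)$, followed by $N$ *slots* of length $\ln5$ that address each register once.

For an instruction involving $b_i$ and $b_j$, the source $j$ is addressed first and the target $i$ second. All other rounds use the order $N,\dots,1$. Every register that is not the target of an instruction *keeps* its bit.

Within a round, let $s$ be the time since the end of the idle phase. Define $\varphi_j(s)$ and $\gamma_j(s)$ by $\varphi_j(0)=\gamma_j(0)=0$ and

$$\dot\varphi_j=-\varphi_j+\mathbf 1[\text{some }i>j\text{ is addressed}],\qquad \dot\gamma_j=-\gamma_j+\mathbf 1[j\text{ is addressed}].$$

Write $\varphi_j^-,\gamma_j^-$ for their values at the end of the cyclically preceding round. These numbers do not depend on $\tau$, and they satisfy $\varphi_j^-\ge0$, $\gamma_j^->0$ and $\varphi_j^-+\gamma_j^-\le1$.

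The *drive* $g(t)$ is the common value that the $g_i$ in (11) are meant to take. It equals $-3$ in the idle phases and $0$ for $t\ge2^nT$. In a slot addressing $i$ it is

$$g=3i-\tfrac52-\varphi_i(s)-\omega\sum_j\varphi_j(s)-\vartheta e^{-s}, \tag{12}$$

where the threshold $\vartheta$ depends on the action of register $i$:

| action | $\vartheta$ |
|---|---|
| keep | $\tau(\varphi_i^-+\gamma_i^-/2)$ |
| $b_i:=0$ | $2\tau$ |
| $b_i:=b_i\vee b_j$ | $\tau\varphi_i^-+2\omega$ |
| $b_i:=b_i\wedge b_j$ | $\tau(\varphi_i^-+\gamma_i^-)+2\omega$ |

The drive does not depend on $x$. On each of the $O(S^2)$ phases and slots of a period, $\theta g(\ln\theta)$ is an affine function of $\theta$. Multiply this function by $w/\omega$, cut it off just inside both ends of $[1,R]$, and replace every jump by a steep ramp. The result is a waveform with $K=O(S^2)$ kinks. Its signal (5) equals $(w/\omega)g$ except on an arbitrarily small part of each period.

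This completes the second bus net, which has $4n+O(S^2)$ units.

## 4 Formal Verification

Three facts have to be established. Lemma 3 shows that the interior of any tree can act as a bus. Lemma 4 shows that the clock produces its signal under any bounded interference, so that it can be analyzed separately from the units it drives. Lemma 5 shows that the intended behavior of the registers agrees with their excitations by a positive margin.

**Lemma 3** *Consider a bus net with $\ell\ge3$ units, a finite nonempty set $\mathcal Y$ of initial states on which $X$ is constant, a tree $\mathcal T$ with at least $\ell$ leaves, and $\eta>0$. There is an excitatory Hopfield net with coupling graph $\mathcal T$ in which $\ell$ leaves, started from any state in $\mathcal Y$, obey (3) with $|e_i(t)|\le\eta$ for all $t\ge0$. The initial states of the other units are fixed. If the weight matrix of the bus net is negative definite, the Hopfield net can be chosen contracting.*

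**PROOF.** Absorb $X_0$ into the biases $v_i$. Identify the units with $\ell$ leaves of $\mathcal T$, and let $Q$ be the subtree formed by the other vertices. Let $L$ be the Laplacian matrix of $Q$, and put

$$M=CL+|Q|^{-1}I,\qquad C>0 .$$

The kernel of $L$ is spanned by the all-ones vector $\mathbf 1$. Hence $\|M^{-1}\|_2=|Q|$, and $M^{-1}\to\mathbf 1\mathbf 1^\top$ as $C\to\infty$.

Let $i'\in Q$ be the neighbor of leaf $i$. Let $W$ be the $|Q|\times\ell$ matrix whose only nonzero entries are $W_{i'i}=w_i$. For $\Gamma>0$ take

$$V=\begin{pmatrix}\operatorname{diag}(u)&\Gamma W^\top\\ \Gamma W&-\Gamma^2M\end{pmatrix}.$$

This matrix has coupling graph $\mathcal T$ and positive edge weights. Its Schur complement $\operatorname{diag}(u)+W^\top M^{-1}W$ tends to $\operatorname{diag}(u)+ww^\top$, which proves the last assertion for large $C$.

Write $y$ for the states of the $\ell$ leaves and $y_Q$ for the other states. Put $\chi=\Gamma(y_Q-\frac12\mathbf 1)$ and $r=Wy-M\chi$. Choose the biases so that

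$$\xi_i=u_iy_i+v_i+w_i\chi_{i'},\qquad \xi_Q=\tfrac12\mathbf 1+\Gamma r .$$

Then (3) holds with $e_i=\chi_{i'}-w^\top y$. With $\psi(s)=\sigma(s+\frac12)-\frac12$ applied componentwise, equation (1) gives

$$\dot r=-r+W\sigma(\xi)-\Gamma M\psi(\Gamma r).$$

Consider $U=r^\top M^{-1}r$. If $\|r\|_\infty\ge1/(2\Gamma)$, then $r^\top\psi(\Gamma r)\ge\|r\|_\infty/2$. In that case

$$\tfrac12\dot U\le r^\top M^{-1}W\sigma(\xi)-\Gamma r^\top\psi(\Gamma r)\le(C'-\Gamma/2)\,\|r\|_\infty ,$$

where $C'$ does not depend on $\Gamma$. Since $U\le|Q|^2\|r\|_\infty^2$, we obtain for $\Gamma>2C'$ and all $t\ge0$

$$U(t)\le\max\bigl(U(0),\,|Q|^2/(4\Gamma^2)\bigr). \tag{13}$$

Fix $y^0\in\mathcal Y$ and set $\chi(0)=M^{-1}Wy^0$. This is an admissible initial state when $\Gamma$ is large. For every $y(0)\in\mathcal Y$ the vector $r(0)=W(y(0)-y^0)$ has coordinate sum zero, so $U(0)\to0$ as $C\to\infty$.

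Finally, $\chi=M^{-1}Wy-M^{-1}r$. The first term tends to $(w^\top y)\mathbf 1$ uniformly on the cube, and the second has squared norm at most $|Q|\,U$. By (13), choosing first $C$ and then $\Gamma$ large gives $|e_i|\le\eta$ for all time. □

**Lemma 4** *Let a waveform, an integer $n\ge0$, and numbers $H,\eta>0$ be given. If first $h$ and then $\varepsilon$ are chosen sufficiently small, then $\sum_i\kappa_i\le\eta$ and the following holds. Along any trajectory on which every clock unit satisfies $|X+e_i-X_c|\le H$ at all times,*

$$|X_c(t)-f(t)|\le\eta$$

*for all $t\ge0$ outside the intervals $[jT,jT+\eta]$, $0\le j<2^n$.*

**PROOF.** Fix an admissible $h\le\eta/4$. Constants in this proof may depend on $F,R,n,h,H$, but not on $\varepsilon$ or on the trajectory. Clearly $\sum_i\kappa_i=O(\varepsilon)$.

For a unit $i$ of level $k$ put $z_i=\theta\zeta_i$ and $P_i=\delta_kq_i$, so that $z_i(1)=P_i(1)$. Primes denote derivatives with respect to $\theta$. By (1),

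$$z_i'=\rho_i\bigl(\sigma(\xi_i)-\bar y_i\bigr)\in[-\delta_k\alpha,\ \delta_k\beta], \tag{14}$$

and $P_i'$ lies in the same interval. Define the ideal bus signal and its maximal error by

$$Y=\sum_i\kappa_iP_i=\sum_{k=0}^{n+1}A_kZ_k,\qquad D=\max_{1\le\theta\le\Theta}|\theta X_c-Y| .$$

*Step 1: the ideal signals almost chase $Y$.* We claim that there are a constant $C_0$ and a set $\mathcal N\subset[1,\Theta]$ of measure $O(\varepsilon_k)$ such that, almost everywhere outside $\mathcal N$,

$$P_i'<\delta_k\beta\ \Rightarrow\ Y\le P_i+C_0A_k,\qquad P_i'>-\delta_k\alpha\ \Rightarrow\ Y\ge P_i-C_0A_k . \tag{15}$$

Outside $\Omega_{k-1}$ all $Z_l$ with $l<k$ vanish by (Z1), and so $|Y|\le C_0A_k$. There $P_i$ has slope $\delta_k\beta$ when it is negative, and slope $-\delta_k\alpha$ when it is positive. This gives (15) outside $\Omega_{k-1}$.

Any interval $[a,(1+4h)a]$ of $\Omega_{k-1}$ belongs to $\Omega_l\setminus\Omega_{l-1}$ for some $l\le k-1$. By (8), $A_{l+1}/A_l=\varepsilon_{l+1}^2\le\varepsilon_k$ and $\delta_k/A_l\le\varepsilon_k$. On this interval (Z1) therefore yields

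$$Y-P_i=A_l\,aB(\theta/a)+O(A_{l+1}+\delta_k)=A_l\bigl(aB(\theta/a)+O(\varepsilon_k)\bigr).$$

Now $|aB(\theta/a)|$ is the distance from $\theta$ to the nearest of the three points $a$, $(1+2h)a$, $(1+4h)a$. Discard neighborhoods of these points of length $O(\varepsilon_k)$. On the rest of the first half of the interval we have $Y>P_i$ and $P_i'=\delta_k\beta$. On the rest of the second half we have $Y<P_i$ and $P_i'=-\delta_k\alpha$. This proves the claim.

*Step 2: the units follow their ideal signals.* Since $w_i=A_k|c|(\alpha+\beta)\ge2|c|$ and $A_k\ge1$, the number

$$\Delta=D+C_0A_k+\Theta\,(H+1/w_i)$$

is $D+O(A_k)$. Suppose that $z_i-P_i>\Delta$ at a point where (15) holds. If $P_i'=\delta_k\beta$, then $z_i'\le P_i'$ by (14). Otherwise (15) gives

$$z_i>Y+D+\Theta\,(H+1/w_i)\ge\theta\,(X+e_i+1/w_i).$$

Then $\xi_i<0$ by (9), and again $z_i'=-\delta_k\alpha\le P_i'$.

Above the value $\Delta$, the difference $z_i-P_i$ can thus grow only on $\mathcal N$, and there at rate at most $\rho_i$. Its total growth on $\mathcal N$ is $O(\delta_k\varepsilon_k)=O(A_k)$. The same argument applies to $P_i-z_i$, whence

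$$|z_i-P_i|\le D+O(A_k)\qquad\text{on }[1,\Theta]. \tag{16}$$

*Step 3: the errors are small on the bus.* Multiply (16) by $\kappa_i=\varepsilon_k|c|$ and sum over all units. Since $\varepsilon_kA_k=\varepsilon$ at every level,

$$D\le O(\varepsilon)D+O(\varepsilon),$$

and therefore $D=O(\varepsilon)$. Outside $\Omega_n$, properties (Z1) and (Z2) give $Y=\theta f$, so $|X_c-f|\le D$ there. In the variable $t$, the set $\Omega_n$ consists of intervals that start at the times $jT$ and have length $\ln(1+4h)\le\eta$. This proves the assertion up to the time $t_1=2^nT$.

*Step 4: the clock stays silent afterwards.* All $q_i$ vanish at $\Theta$, so (16) gives $\sum_i\kappa_i|\zeta_i(t_1)|=O(\varepsilon)$. As long as $|X_c|\le1$, equations (1) and (9) show that $|\zeta_i|$ decreases whenever it exceeds $H+1$. During this time,

$$|X_c(t)|\le\sum_i\kappa_i\bigl(|\zeta_i(t_1)|+H+1\bigr)=O(\varepsilon).$$

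For small $\varepsilon$ the value 1 is never reached, and the bound holds for all $t\ge t_1$. □

For the registers, define the *intended value* $\hat\sigma_j(t)\in\{0,1\}$ of $\sigma(\xi_j)$ as follows.

- In an idle phase it is 0.
- In a slot addressing $i$, it is 1 for $j<i$ and 0 for $j>i$. For $j=i$ it is the bit $b_i^+$ that register $i$ should hold after the round.
- For $t\ge2^nT$, it is the final bit $b_1$ for $j=1$, and 0 for $j>1$.

Let $\hat y$ solve $d\hat y/dt=-\hat y+\hat\sigma$ from the given initial bits. Let $\hat\lambda_j$ be the expression (11), evaluated at $\hat y$ with $g_j=g$.

**Lemma 5** *For sufficiently small $\tau$ the number $\mu=5^{-N}\omega$ has the following property. For every input $x$, every register $j$ and every $t\ge0$, we have $\hat\lambda_j(t)\ge\mu$ if $\hat\sigma_j(t)=1$, and $\hat\lambda_j(t)\le-\mu$ if $\hat\sigma_j(t)=0$.*

**PROOF.** Constants may depend on the program but not on $\tau$. We may assume that $\omega N\le1/10$.

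In an idle phase, $\hat\lambda_j\le-2$ for all $j$. In a slot addressing $i$, equations (11) and (12) give

$$\hat\lambda_j=3(i-j)+(\hat y_j-\varphi_i)+O(\tau).$$

For $j\ne i$ this has the sign of $i-j$ and absolute value at least 1.

Now consider the addressed register. Let $y_j^-$ and $b_j$ be the state $\hat y_j$ and the bit of register $j$ at the beginning of the round. Then

$$\hat y_j(s)=\tau e^{-s}y_j^-+\varphi_j(s)+b_j^+\gamma_j(s). \tag{17}$$

Substituting (12) and (17) into (11), we find $e^s\hat\lambda_i=(1+\omega)\,b_i^+e^s\gamma_i(s)+\Lambda$, where

$$\Lambda=\tau y_i^--\vartheta+\omega\sum_{j\ne i}b_j^+e^s\gamma_j(s)+O(\tau^2). \tag{18}$$

The term containing $b_i^+$ is nonnegative, and it vanishes when $b_i^+=0$. As $e^s\le5^N$, it suffices to prove that $\Lambda\ge\omega$ if $b_i^+=1$, and that $\Lambda\le-\omega$ if $b_i^+=0$. Except in the very first round, (17) for the preceding round gives

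$$y_i^-=\varphi_i^-+b_i\gamma_i^-+O(\tau). \tag{19}$$

Suppose that $i$ keeps its bit. By (19), $\tau y_i^--\vartheta$ has the sign of $2b_i-1$ and absolute value at least $\tau\gamma_i^-/2-O(\tau^2)$. The same is true in the very first round, in which all registers keep their bits, because there $y_i^-=b_i$ and $0\le\varphi_i^-\le1-\gamma_i^-$. The other terms of (18) are $O(\tau^{3/2})$, so $\Lambda$ is as required.

For the instruction $b_i:=0$ we have $\Lambda\le-\tau+O(\tau^{3/2})$.

For the two remaining instructions, only the source $j$ has been addressed before $i$. It has kept its bit, and $e^s\gamma_j(s)=4$. Hence

$$\Lambda=\begin{cases}\tau\gamma_i^-\,b_i+2\omega(2b_j-1)+O(\tau^2)&\text{for }b_i:=b_i\vee b_j,\\[2pt] \tau\gamma_i^-(b_i-1)+2\omega(2b_j-1)+O(\tau^2)&\text{for }b_i:=b_i\wedge b_j.\end{cases}$$

Since $\tau^2=o(\omega)$ and $\omega=o(\tau)$, both expressions have the required sign and size for all four values of $(b_i,b_j)$.

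Finally, let $t\ge2^nT$, so that $g=0$. Then $\hat\lambda_j\le-2$ for $j>1$. Register 1 was addressed in the last slot, so $|\hat y_1-b_1|\le1/5$ from then on. Thusly $\hat\lambda_1=\hat y_1-\frac12+\omega\sum_j\hat y_j$ has the sign of $2b_1-1$ and absolute value at least $1/5$. □

The two theorems can now be assembled from the lemmas.

*Completion of the proof of Theorem 1.* Apply Lemma 4 with $H=1$ and $\eta=1/4$. The bus net satisfies (4), because

$$\sum_i\kappa_i+w_o^2/|u_o|\le\tfrac14+\tfrac12 .$$

Lemma 3, applied to a single initial state, therefore provides an excitatory contracting net on $\mathcal T$ with errors at most $1/4$. In this net $|X+e_i-X_c|\le3/4$, so the conclusion of Lemma 4 holds.

By (10), $\xi_o=1-y_o+X_c+e_o$. In each period $f\ge2$ on $[jT+\ln3,\,jT+\ln15]$ and $f\le-2$ on $[jT+\ln24,\,jT+\ln120]$. Unit $o$ is thus saturated at 1 throughout the first interval and at 0 throughout the second. Each interval has length $\ln5$, so at its end $y_o$ is within $1/5$ of the corresponding value. □

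*Completion of the proof of Theorem 2.* Fix $\tau$ and $\mu$ by Lemma 5, with $\omega N\le1/10$. Choose $w$ so that $G\ge1/\mu$, and put

$$\eta=\min\bigl(1,\ 2^{-n}\mu/20,\ \mu w/(8\omega)\bigr).$$

Choose the ramps of the waveform so that $f=(w/\omega)g$ outside a set of measure $\eta$ in each period. Choose the clock by Lemma 4 with $H=wN+1$.

The initial states of the registers sum to $d$ for every input, so the initial bus signal does not depend on $x$. Lemma 3 thus gives one net on $\mathcal T$, with errors at most $\eta$, that serves all inputs. The hypothesis of Lemma 4 holds in this net. Hence

$$|g_i-g|\le2\eta\omega/w\le\mu/4$$

outside a set $\mathcal E\subset[0,2^nT]$ of measure at most $2^{n+1}\eta\le\mu/10$.

As long as all registers satisfy $|y_i-\hat y_i|\le\mu/8$, equation (11) gives $|\lambda_i-\hat\lambda_i|\le\mu/2$ outside $\mathcal E$. By Lemma 5 and $G\ge1/\mu$, every register is then saturated at its intended value outside $\mathcal E$. It follows that

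$$|y_i(t)-\hat y_i(t)|\le\int_0^t\bigl|\sigma(\xi_i)-\hat\sigma_i\bigr|\,dt'\le\mu/10 .$$

The bound $\mu/8$ is therefore never reached, and this estimate holds for all $t$.

In the last round of the $j$th period, the slot of register $i\le d$ ends at time $jT-(i-1)\ln5$. At that time $\hat y_i$ is within $1/5$ of $\Phi^j(x)_i$, and $\mu/10\le1/20$. After time $2^nT$, register 1 remains saturated at $\Phi^{2^n}(x)_1$, so its state converges to this bit. □

## 5 An Example

Table 1 shows one echo, computed exactly from the definitions for $h=1/4$ and $R_k=4$. The incoming bump occupies $[1,2]$ and changes sign at $3/2$.

| $r$ | $c$ | $(\alpha,\beta)$ | $\theta=1$ | $3/2$ | $2$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 4 | 1 | (1, 5) | 0 | 5/2 | 2 | 0 | 0 | 0 | 0 | 0 |
| 5 | −2 | (7, 1) | 0 | 1/2 | −3 | −1 | 0 | 0 | 0 | 0 |
| 7 | 2 | (1, 11) | 0 | 11/2 | 5 | 3 | 2 | 1 | 0 | 0 |
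| 8 | −1 | (13, 1) | 0 | 1/2 | −6 | −4 | −3 | −2 | −1 | 0 |
| | | $Z_k$ | 0 | 15 | 0 | 0 | 1 | 0 | −1 | 0 |

Table 1. The four ideal signals of one level and their weighted sum $Z_k=\sum|c|\,q_i$. All signals are linear between the listed times.

The response on $[1,2]$ is hidden under the much larger incoming bump. On $[2,4]$ all four units are moving, but their contributions cancel. The level thus stores a pending event while leaving the bus free for the later levels. The echo appears on $[4,8]$, after which the four units are ready for the next bump.

## 6 Conclusions and Open Problems

We have shown that, with self-couplings and sufficiently large weights, a saturated-linear Hopfield net can count and compute on any tree with enough leaves. On a star the counter has $4n+9$ units and $4n+8$ edges, and its energy is strictly convex. The quadratic bound for binary local search on trees [8] therefore has no weight-independent counterpart in continuous time.

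Large weights are forced by the contraction in Theorem 1. During the last period $y_o$ is at distance at least $3/10$ from $y_o^*$ at some time, so (2) implies

$$m\operatorname{cond}(V)\ge\tfrac{9}{100}\cdot125^{\,2(2^n-1)}$$

for every net satisfying that theorem. This argument does not apply to nets that are not contracting. It is open whether a star with weights of polynomial length can oscillate exponentially often. In particular, Theorem 2 gives no hardness result for nets encoded in binary.

Some branching is also necessary. In a smooth tridiagonal system with positive couplings, an end unit reverses its direction at most $m-1$ times, by the sign-variation argument of Smillie [13]. The bound carries over to excitatory paths of type (1) when $\sigma$ is approximated by smooth maps with positive derivative. The leaves of such a path thus cannot count beyond its length. We do not know whether a polynomial bound holds for the interior units of a path, or for all trees with a bounded number of leaves. A positive answer would show that the number of leaves decides which trees can count.
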